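# Sharp Rates for Recovering Edges from Speckled Radon Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A coherent radar measures band-pass Radon projections of a random reflectivity whose variance is the image. The resulting noise, called speckle, lies outside the additive theory in which curvelet and shearlet inversion are known to be nearly optimal. We study the minimax mean square error in the Gaussian speckle model, at a fixed level of receiver noise, for piecewise $C^2$ images with separated edges of bounded curvature. We prove a lower bound in terms of an explicit geometric functional of the aperture, that is, of the set of measured frequencies. The bound holds for every aperture, and it is attained up to a constant whenever the aperture is a union of sufficiently large discs. With one look, no aperture of area $N$ gives a better rate than $N^{-3/5}$, and a disc gives this rate. For one look at projections with frequencies in $[k,k+B]$, $1\le B\le k$, the exact rate is $(kB^2\log(2k/B))^{-2/5}$ if the angles cover a half turn. For any fixed smaller interval of angles it is $(kB^2)^{-2/5}+B^{-3}$, provided that $k$ is at most a fixed power of $B$. All the estimators are explicit.

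## 1 Introduction

The Radon transform describes the data of both X-ray tomography and imaging radar. Write $e_\theta=(\cos\theta,\sin\theta)$ and $\hat g(\xi)=\int g(x)e^{-2\pi ix\cdot\xi}dx$. The projection

$$Rg(\theta,s)=\int_{x\cdot e_\theta=s}g$$

has the one-dimensional Fourier transform $r\mapsto\hat g(re_\theta)$. A spotlight synthetic aperture radar (SAR), or an inverse synthetic aperture radar (ISAR), records band-pass versions of the projections of the complex reflectivity $g$ of a scene [17]. It therefore measures $\hat g$ on a set $\Omega\subset\mathbb R^2$.

When the scene is rough at the scale of the wavelength, $g$ is modeled as a complex white noise with a variable intensity $f\ge0$, and the image to be recovered is $f$ [9]. The observations are

$$Y(\xi)=\int e^{-2\pi ix\cdot\xi}\sqrt{f(x)}\,W(dx)+\sigma\dot W'(\xi),\qquad \xi\in\Omega. \tag{1}$$

Here $W,W'$ are independent circular complex Gaussian white noises, and the receiver noise level $\sigma>0$ is fixed and known. The *aperture* $\Omega$ is a bounded measurable set of area $N\geq1$. For a scene of side one, $N$ counts the resolution cells. We allow $L\geq1$ independent copies of (1), called *looks*. Projections with angles $|\theta|\le\alpha$, lowest frequency $k$ and bandwidth $B$ correspond to

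$$\Omega(k,B,\alpha)=\{re_\theta:\ k\le r\le k+B,\ |\theta|\le\alpha\},\qquad 1\le B\le k,\quad 0<\alpha\le\pi. \tag{2}$$

Our problem is to find the order of the minimax risk

$$\mathcal M(\Omega)=\inf_{\tilde f}\ \sup_{f\in\mathcal E(A)}\mathbb E\|\tilde f-f\|_2^2 ,$$

where $\mathcal E(A)$ is the class of images with edges given in Definition 2.1.

### 1.1 Historical Perspective and Main Results

For the additive model $Y=Rf+\varepsilon W$, Candès and Donoho [2] adapted the wavelet–vaguelette decomposition [5] to curvelets. They obtained the rate $\varepsilon^{4/5}$, up to lower order factors, together with the lower bound $\varepsilon^{4/5}(\log(1/\varepsilon))^{-2/5}$. Colonna, Easley, Guo and Labate [4] proved the upper bound $\varepsilon^{4/5}\log(1/\varepsilon)$ with shearlets and applied their method to ISAR data. They noted that white noise need not describe real measurements, and they treated speckle through an additive approximation on a logarithmic scale. Their theorem does not apply to (1), where the data have mean zero.

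Several qualitative features of (1) are classical. The mean intensity of a speckled image is the incoherent image, whose transfer function is the autocorrelation of the aperture [13, 9]. Random phases make it possible to form images from frequencies far from the origin [18], and a wide range of angles can compensate for a narrow band [16]. Minimax theory is recent. Malekian, Xing and Maleki [14] treat direct observations of a Hölder function of one variable. Xing, Jana and Maleki [21], following [22], treat forward matrices with independent Gaussian entries, and they list Fourier-type operators and two-dimensional image structure as open directions. Phase errors are studied in [12]. We know of no earlier sharp rate for images with edges in model (1).

To state our results, put

$$\gamma(\xi)=L\,|\Omega\cap(\Omega+\xi)|,\qquad J_\theta(T)=\int_{-T}^T\gamma(te_\theta)\,dt, \tag{3}$$

$$\lambda_\Omega=\sup\{\lambda\ge1:\ J_\theta(\lambda^2)\ge\lambda^5\ \text{ for all }\theta\}, \tag{4}$$

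with $\lambda_\Omega=1$ if the set is empty. Informally, $\lambda_\Omega^{-1}\times\lambda_\Omega^{-2}$ is the size of the smallest parabolic rectangle that can be detected in every orientation.

Our main theorem (Theorem 4.3) states that $\mathcal M(\Omega)\ge c\lambda_\Omega^{-2}$ for every aperture, and that

$$\mathcal M(\Omega)\asymp\lambda_\Omega^{-2}$$

whenever $\Omega$ is a union of discs of radius at least a fixed multiple of $\lambda_\Omega$. The discs may be arranged in any way, and the radius $L^{1/5}N^{3/10}$ always suffices. Fubini's theorem gives

$$J_\theta(\infty)=L\int |R\chi_\Omega(\theta+\tfrac\pi2,s)|^2\,ds. \tag{5}$$

Thus, if $J=\min_\theta J_\theta(\infty)$ and $\operatorname{diam}\Omega\le J^{2/5}$, then $\lambda_\Omega^{-2}=J^{-2/5}$ can be read off from the Radon transform of the aperture itself.

For one look, the best rate over all apertures of area $N$ is $N^{-3/5}$. The usual additive surrogates give other exponents: $N^{-1/2}$ for $N$ noisy point samples on a grid, and $N^{-2/3}$ for white noise of level $N^{-1/2}$ [11, 6].

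We also treat convex apertures (Theorem 5.2) and the sectors (2), which may be much thinner than Theorem 4.3 allows. For one look, Theorem 5.4 gives

$$\mathcal M(\Omega(k,B,\alpha))\asymp\begin{cases}\big(kB^2\log(2k/B)\big)^{-2/5},&\alpha\ge\pi/2,\\[2pt] (kB^2)^{-2/5}+B^{-3},&\alpha<\pi/2\text{ fixed},\ k\le B^p,\ p\text{ fixed}.\end{cases}$$

At $B=1$, the first line is the Candès–Donoho expression $\varepsilon^{4/5}(\log(1/\varepsilon))^{-2/5}$ with $\varepsilon=k^{-1/2}$, although each pulse resolves only about one range cell. The second line shows that restricting the angles costs at most a logarithmic factor once $B\ge k^{2/11}$. In ordinary limited-angle tomography, by contrast, edges with unmeasured normals are invisible [19].

Our estimators use familiar ingredients: thresholding [7], the edge detectors of Canny and of Marr and Hildreth [3, 15], local approximation by half-planes [6], and the location of a jump as the zero of a probe functional [8]. The accurate location of one-dimensional jumps from band-limited data is also well studied; see [1]. The new ingredients are probes shaped by the aperture, and refinement procedures which reach the lower bounds with no logarithmic loss and no assumption on the contrast of the edge.

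### 1.2 Paper Organization

Section 2 describes the image class and the basic properties of the model. Section 3 reduces the estimation of the image to the local estimation of its edges. Section 4 establishes the rate for general apertures, and Section 5 treats convex apertures and sectors. The lower bounds, and the upper bound for thin sectors with limited angles, are proved in the Appendix.

## 2 Speckle Model

We write $D(x,r)$ for an open disc. The constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, may depend on $A$, $\sigma$ and the parameters declared to be fixed. They do not otherwise depend on $f$, $\Omega$ or $L$.

### 2.1 Images with Edges

**Definition 2.1** The class $\mathcal E(A)$ consists of the nonnegative functions $f=f_0+f_1\chi_S$ with the following properties.

- The functions $f_0,f_1\in C^2(\mathbb R^2)$ are supported in $[0,1]^2$, and $\|f_i\|_{C^2}=\sum_{|m|\le2}\|\partial^mf_i\|_\infty\le1$.
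- The nonempty open set $S\subset[0,1]^2$ is bounded by finitely many disjoint closed $C^2$ curves.
- Each point of $\Gamma=\partial S$ lies on the boundaries of two discs of radius $1/A$, one contained in $S$ and the other in its complement.

We assume that $A$ exceeds an absolute constant $A_0$. Compared with [2, 4], we do not require $S$ to be star-shaped, but we do not allow it to become arbitrarily thin. As in those papers, the jump $f_1$ may vanish or change sign along $\Gamma$.

The disc condition makes the unit normal Lipschitz on $\Gamma$. It also makes normal coordinates injective within distance $1/(2A)$ of $\Gamma$, with Jacobian between $1/2$ and $3/2$. Hence $\Gamma$ has bounded length, and

$$|\{x\in[-1,2]^2:\operatorname{dist}(x,\Gamma)\le t\}|\le Ct. \tag{6}$$

For $x\in\mathbb R^2$, let $z(x)$ be a nearest point of $\Gamma$ and let $\nu(x)$ be the inner normal there. Put

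$$H_x=\{x':(x'-z(x))\cdot\nu(x)>0\},\qquad U_x=f_0(x)+f_1(x)\chi_{H_x}.$$

**Lemma 2.2** *For all $x$ and $t>0$,*

$$|(S\triangle H_x)\cap D(x,t)|\le Ct^3. \tag{7}$$

*Moreover, if $|\phi(x')|\le\mu^2(1+\mu|x'-x|)^{-4}$, then*

$$|\langle f-U_x,\phi\rangle|\le C/\mu. \tag{8}$$

**Proof.** Let $z=z(x)$ and $x'\in S\triangle H_x$. The point $x'$ lies outside both tangent discs at $z$, so $|(x'-z)\cdot\nu(x)|\le A|x'-z|^2/2$. It also lies outside $D(x,|x-z|)$, so $|x'-z|\le2|x'-x|$. This gives (7). Since $f_0,f_1$ are Lipschitz, it follows that $\int_{D(x,t)}|f-U_x|\le Ct^3$. Summing over $t=2^j/\mu$, $j\ge0$, gives (8). ∎

### 2.2 Estimation of Linear Functionals

For real $\phi\in L^2(\mathbb R^2)$, set $V(\phi)=\int|\hat\phi|^2/\gamma$, with $0/0=0$. The next lemma collects standard facts about Gaussian covariance models.

**Lemma 2.3** *If $V(\phi)<\infty$, there is a statistic $X(\phi)$, linear in $\phi$, such that*

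$$\big(\mathbb E|X(\phi)-\langle f,\phi\rangle|^q\big)^{1/q}\le C_qV(\phi)^{1/2},\qquad 2\le q<\infty. \tag{9}$$

*The Kullback–Leibler divergence between the laws of the data for $f,f'\in\mathcal E(A)$ satisfies*

$$\mathrm{KL}(f,f')\le C\int|\hat f-\hat f'|^2\gamma. \tag{10}$$

**Proof.** One look is a centered Gaussian process indexed by $L^2(\Omega)$. Its covariance is $\Sigma_f=\sigma^2I+T_f$, where $T_f$ has kernel $\hat f(\xi-\xi')$. As a compression of multiplication by $f$, this operator satisfies $0\le T_f\le2$.

Let $P$ be the self-adjoint operator on $L^2(\Omega)$ with kernel $L(\hat\phi/\gamma)(\xi-\xi')$. The identity $L\iint_{\Omega\times\Omega}F(\xi-\xi')=\int F\gamma$ gives

$$\|P\|_{HS}^2=LV(\phi),\qquad \operatorname{tr}(PT_f)=\langle f,\phi\rangle.$$

If $P$ has eigenvalues $p_i$ and orthonormal eigenvectors $u_i$, the series $\sum_ip_i(|\langle Y,u_i\rangle|^2-\sigma^2)$ converges in mean square. Its mean is $\langle f,\phi\rangle$, and its variance is $\operatorname{tr}(P\Sigma_fP\Sigma_f)\le(\sigma^2+2)^2LV(\phi)$. Let $X(\phi)$ be its average over the looks. The error belongs to the second Wiener chaos, on which all moment norms are equivalent [10, Theorem 5.10]. This proves (9).

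Let $d_i$ be the eigenvalues of $\Sigma_{f'}^{-1/2}T_{f-f'}\Sigma_{f'}^{-1/2}$. Then $1+d_i\ge\sigma^2/(\sigma^2+2)$, and so

$$\mathrm{KL}(f,f')=L\sum_i\big(d_i-\log(1+d_i)\big)\le CL\|T_{f-f'}\|_{HS}^2.$$

This is (10). ∎

In particular, all the laws are equivalent, so versions of our statistics can be chosen independently of $f$. Suppose that $\phi_u$ depends smoothly on $u$ in a fixed rectangle of $\mathbb R^2$, and that $V\le v$ for $\phi_u$ and its first derivatives in $u$. By (9) and the Sobolev embedding, $X(\phi_u)$ has a continuous version, and

$$\big(\mathbb E\sup_u|X(\phi_u)-\langle f,\phi_u\rangle|^q\big)^{1/q}\le C_qv^{1/2}. \tag{11}$$

**Lemma 2.4** *Let $m$ be a finite measure on $\mathbb R^d$, and let $\Pi\subset\Pi'$ be closed boxes centered at the origin, with parallel sides. Then*

$$(m\otimes m)\{\xi-\xi'\in\Pi'\}\le5^d\,\frac{|\Pi'|}{|\Pi|}\,(m\otimes m)\{\xi-\xi'\in\Pi\}.$$

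**Proof.** Tile $\mathbb R^d$ by half-open translates of $\Pi/2$, with masses $m_i$. The measure on the right is at least $\sum m_i^2$. On the left, each tile is paired with at most $5^d|\Pi'|/|\Pi|$ tiles. Now use $2m_im_j\le m_i^2+m_j^2$. ∎

Applying the lemma to the sections of $\Omega$ parallel to $e_\theta$ and integrating, we obtain

$$J_\theta(T')\le5(T'/T)\,J_\theta(T),\qquad 0<T\le T'. \tag{12}$$

## 3 Inversion via Local Edge Estimates

Throughout this section, $\lambda$ is large and $\mu$ is a power of two, with

$$\lambda^{2/3}\le\mu\le\lambda,\qquad \gamma\ge\lambda^{10/3}\ \text{ on }D(0,\mu). \tag{13}$$

We put $\beta=\mu^{1/2}/\lambda$, so that $1/\mu\le\beta\le1$. Our target risk is $\lambda^{-2}$, and edges of contrast below $\beta$ will need no special treatment.

Fix a radial Schwartz function $\varphi$ with $0\le\hat\varphi\le1$, such that $\hat\varphi=1$ on $D(0,1/2)$ and $\hat\varphi=0$ outside $D(0,1)$. Put $\varphi_\mu(x)=\mu^2\varphi(\mu x)$ and

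$$\omega(t)=\int\varphi(t,u)\,du,\qquad \Phi=\omega/\omega(0).$$

Since $\hat\omega\ge0$, the even Schwartz function $\Phi$ satisfies $|\Phi(t)|<1$ for $t\ne0$, and $\Phi''(0)<0$.

### 3.1 Edge Detection

Consider the statistics

$$G(x)=\frac{X((\nabla\varphi_\mu)(x-\cdot))}{\omega(0)\mu},\qquad Z(x)=\frac{X((\Delta\varphi_\mu)(x-\cdot))}{\omega(0)\mu^2}.$$

Let $\mathcal G$ be the event that both are within $\beta$ of their means on $[-1,2]^2$. The normalized test functions, and their derivatives with respect to $\mu x$, have $V\le C\mu^2\lambda^{-10/3}\le C\beta^2\lambda^{-1/3}$. Applying (11) with a large $q$ on $O(\mu^2)$ squares gives $\mathbb P(\mathcal G^c)\le C\lambda^{-2}$.

Let $d(x)=\mu(x-z(x))\cdot\nu(x)$. By (8), there is $C_1\ge2$, depending only on $A$, such that on $\mathcal G$

$$|G(x)-f_1(x)\Phi(d(x))\nu(x)|+|Z(x)-f_1(x)\Phi'(d(x))|\le C_1\beta. \tag{14}$$

Let $K\geq 2C_1$ be a large fixed constant. We call $x\in[-1,2]^2$ *marked* if

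1. $|G(x)|\ge K\beta$;
2. $|Z(x)|\le C_1\beta$;
3. $|G(x')|\le|G(x)|+|x'-x|+2C_1\beta$ for all $x'\in[-1,2]^2$.

A *cell* is a disc $Q=D(x_Q,1/\mu)$, $x_Q\in\mu^{-1}\mathbb Z^2$, that meets $[0,1]^2$. It is *active* if its closure contains a marked point. In that case let $x^\circ$ be the lexicographically first such point, and put

$$\tilde b_Q=\min(|G(x^\circ)|,1),\qquad \tilde\nu_Q=G(x^\circ)/|G(x^\circ)|.$$

Let $b_Q=|f_1(x_Q)|$. If $f_1(x_Q)\ge0$, put $(S_Q,H_Q,\nu_Q)=(S,H_{x_Q},\nu(x_Q))$. Otherwise take the complements of the two sets and the opposite normal. Thus, on $Q$,

$$f=\text{const}+b_Q\chi_{S_Q}+O(1/\mu). \tag{15}$$

**Lemma 3.1** *Let $K$ be large enough, and suppose that $\mathcal G$ occurs. An inactive cell either misses $\Gamma$ or has $b_Q\le2K\beta$. An active cell satisfies $\operatorname{dist}(x_Q,\Gamma)\le2/\mu$, $b_Q\ge K\beta/4$ and*

$$|\tilde b_Q-b_Q|\le C\beta,\qquad |\tilde\nu_Q-\nu_Q|+\mu\operatorname{dist}(x^\circ,\partial H_Q)\le C\beta/b_Q, \tag{16}$$

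*where $C$ does not depend on $K$.*

**Proof.** By (14) and the Lipschitz bound on $f_1$, every $z\in\Gamma$ with $|f_1(z)|\ge(K+C_1)\beta$ is marked. This proves the first assertion.

Let $x$ be marked, and write $b=|f_1(x)|$, $d=d(x)$. Condition 1 gives $b|\Phi(d)|\ge K\beta/2$. Apply condition 3 with $x'=z(x)$, for which $|x'-x|\le\beta|d|$. We obtain

$$1-|\Phi(d)|\le4C_1(1+|d|)\frac\beta b\le\frac{8C_1}K(1+|d|)|\Phi(d)|\le\frac CK.$$

For large $K$, this confines $d$ to a neighborhood of zero in which $|\Phi'(d)|\ge c|d|$. Condition 2 now gives $|d|\le C\beta/b$, and (14) gives $|G(x)-f_1(x)\nu(x)|\le C\beta$.

Finally, pass from $x=x^\circ$ to $x_Q$. The values of $f_1$ and $\nu$ change by $O(1/\mu)$, and $z(x^\circ)$ is within $O(\mu^{-2})$ of $\partial H_Q$. Since $1/\mu\le\beta$, the remaining assertions follow. ∎

### 3.2 Decomposition of the Estimator

**Theorem 3.2** *Assume (13). Suppose that for every active cell we can compute a set $\tilde S_Q$ such that*

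$$\mathbb E\Big[\,b_Q^2\,|(\tilde S_Q\triangle S_Q)\cap Q|\ \mathbf 1_{\{\mathcal G,\ Q\text{ active}\}}\Big]\le C\lambda^{-2}\mu^{-1}, \tag{17}$$

*uniformly in $Q$ and $f\in\mathcal E(A)$. Then $\mathcal M(\Omega)\le C'\lambda^{-2}$.*

**Proof.** Put $\varphi^{(0)}=\varphi$ and $\varphi^{(j)}=\varphi_{2^j}-\varphi_{2^{j-1}}$ for $j\ge1$. For $2^j\le\mu$, let

$$y_j(x)=X(\varphi^{(j)}(x-\cdot)),\qquad t_j=2^j\lambda^{-8/5}.$$

Let $u_Q=\tilde b_Q\chi_{\tilde S_Q}$ for active cells and $u_Q=0$ otherwise. Take a smooth partition of unity $\vartheta_Q(x)=\vartheta(\mu(x-x_Q))$ near $[0,1]^2$, with $\vartheta_Q$ compactly supported in $Q$. Let $\Lambda$ be the Fourier multiplier with symbol $-(1-\hat\varphi(\xi/\mu))/(4\pi^2|\xi|^2)$, so that $f=\varphi_\mu*f+\Lambda\Delta f$. With $T_s(y,t)=\operatorname{sgn}(y)(|y|-t)_+$, the estimator is

$$\tilde f=\chi_{[0,1]^2}\Big(\sum_{2^j\le\mu}T_s(y_j,t_j)+\Lambda\sum_Q\vartheta_Q\Delta u_Q\Big).$$

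(I) *Coarse scales.* Let $c_j=\varphi^{(j)}*f$. We have

$$|T_s(y_j,t_j)-c_j|\le\min(|c_j|,2t_j)+(|y_j-c_j|-t_j)_+.$$

The moment norms of $y_j-c_j$ are at most $C_q2^j\lambda^{-5/3}=C_qt_j\lambda^{-1/15}$. Hence the last term has mean square $O(\lambda^{-3})$. Vanishing moments and rapid decay give, for every $m$,

$$|c_j(x)|\le C4^{-j}+C_m(1+2^j\operatorname{dist}(x,\Gamma))^{-m}.$$

Split the square according to whether $2^j\operatorname{dist}(x,\Gamma)\le\lambda^{1/10}$. Using (6) and $\min(4^{-j},t_j)\le4^{-j/3}t_j^{2/3}=\lambda^{-16/15}$, we obtain

$$\int_{[0,1]^2}\min(|c_j|,2t_j)^2\le C\big(t_j^22^{-j}\lambda^{1/10}+\lambda^{-32/15}\big)\le C\lambda^{-21/10}.$$

There are $O(\log\lambda)$ scales, so the first sum estimates $\varphi_\mu*f$ on the square with risk $O(\lambda^{-2})$.

(II) *Fine scales.* Let $v_Q$ be $f-u_Q$ minus any affine function. The remaining error is $\Lambda\sum_Q\vartheta_Q\Delta v_Q$. We use the identity

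$$\vartheta_Q\Delta v_Q=\Delta(\vartheta_Qv_Q)-2\operatorname{div}(v_Q\nabla\vartheta_Q)+v_Q\Delta\vartheta_Q.$$

Since $\|\Lambda\partial^m\|_{L^2\to L^2}\le C\mu^{|m|-2}$ for $|m|\le2$, and the cells have bounded overlap, the squared error is at most $C\sum_Q\|v_Q\|^2_{L^2(Q)}$.

Off $\mathcal G$, we take $v_Q=f-u_Q$, and the sum is bounded. On $\mathcal G$, an inactive cell that misses $\Gamma$ contributes $O(\mu^{-6})$ by Taylor's theorem. These cells give $O(\mu^{-4})=O(\lambda^{-2})$ in total. All other cells belong to the $O(\mu)$ cells with $\operatorname{dist}(x_Q,\Gamma)\le2/\mu$. By (15) and Lemma 3.1, each contributes at most $C\beta^2\mu^{-2}=C\lambda^{-2}\mu^{-1}$, plus $Cb_Q^2|(\tilde S_Q\triangle S_Q)\cap Q|$ if it is active. Now apply (17). ∎

## 4 Inversion of Speckled Data

For a fixed $a\in(0,1]$ and a given $\lambda$, put $\gamma^-(\xi)=\min_{|\xi'|\le a\lambda}\gamma(\xi+\xi')$. We shall attain the risk $\lambda^{-2}$ under the conditions

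$$\gamma^-(0)\ge a\lambda^{10/3},\qquad \int_{-T}^T\gamma^-(te_\theta)\,dt\ge aT\lambda^3\quad\text{for all }\theta\text{ and }0<T\le\lambda^2. \tag{18}$$

Bounded values of $\lambda$ are trivial, because $\mathcal M\le4$. For large $\lambda$, replace $\lambda$ by the power of two in $(a\lambda/8,a\lambda/4]$. We may then assume that the minimum defining $\gamma^-$ is over $|\xi'|\le4\lambda$, and that the inequalities (18) hold without the factor $a$. We use this normalization in Section 4.1 and in the proof of Theorem 4.2.

### 4.1 Probes Adapted to the Aperture

Fix a cell with $\mu=\lambda$ and use the coordinates $y=\lambda(x-x_Q)$. For $p=(\theta,s)\in(\mathbb R/2\pi\mathbb Z)\times\mathbb R$, let

$$H(p)=\{y\cdot e_\theta>s\},\qquad z_1=y\cdot e_\theta-s,\qquad z_2=y\cdot e_{\theta+\pi/2}.$$

Distances between parameters are measured in the maximum norm.

Fix an even Schwartz function $\psi\ge0$ with $\psi(0)=1$ and $\operatorname{supp}\hat\psi\subset[-1,1]$, and let $m_j=\int z^j\psi(z)\,dz$. For $1\le\tau\le\lambda$, define

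$$q(t)=\gamma^-(\lambda te_\theta),\qquad I=\int_{-\tau}^\tau q(t)\,dt\ \ge\ \tau\lambda^3,$$

$$h(z)=\frac{\psi(z)}I\int_{-\tau}^\tau q(t)\cos\big(2\pi(|t|+2)z\big)\,dt.$$

The probe is the $\mathbb R^2$-valued function

$$\Psi_{p,\tau}(y)=h(z_1)\psi(z_2)\Big(\frac{z_2}{m_2},-\frac1{m_0}\Big),$$

and its statistic is $X_{p,\tau}=X\big(\lambda^2\Psi_{p,\tau}(\lambda(\cdot-x_Q))\big)$. The spectrum of the probe lies in a narrow strip, as for a shearlet. Its profile along the strip follows the aperture and may have arbitrary gaps.

**Lemma 4.1** *Suppose that $H_Q$ corresponds to $H(p_*)$, with $p_*=(\theta_*,s_*)$ and $|s_*|\le2$. Let $|p-p_*|\le\delta\le1/2$ and $v=\langle\chi_{H(p_*)},\Psi_{p,\tau}\rangle$. Then*

$$|v-(p_*-p)|\le C_2(\delta^2+\tau^2\delta^3), \tag{19}$$

*where $C_2$ is absolute, and*

$$\big(\mathbb E|X_{p,\tau}-b_Qv|^4\big)^{1/4}\le C(\tau\lambda)^{-1/2}. \tag{20}$$

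**Proof.** The function $h$ is even and satisfies $h(0)=1$, $|h|\le\psi$, $|h''|\le C\tau^2$ and $\int h=0$. Consequently,

$$\int_u^\infty h=-\int_0^uh=-u+O(\tau^2|u|^3).$$

The half-plane $H(p_*)$ is $\{z_1>u(z_2)\}$, where

$$u(z)=\frac{s_*}{\cos(\theta_*-\theta)}-s-z\tan(\theta_*-\theta)=(s_*-s)-z(\theta_*-\theta)+O\big(\delta^2(1+|z|)\big).$$

Integration against $\psi(z_2)$ and $z_2\psi(z_2)$ proves (19).

Since $\int\Psi_{p,\tau}=0$ and $|\Psi_{p,\tau}(y)|\le C(1+|y|)^{-4}$, the bias in (20) is $O(1/\lambda)$ by (8). This is at most $C(\tau\lambda)^{-1/2}$.

For the variance, write $\zeta=\zeta_1e_\theta+\zeta_2e_{\theta+\pi/2}$. The transform $\hat\Psi_{p,\tau}(\zeta)$ vanishes unless $|\zeta_2|\le1$, and only those $t$ with $\big||\zeta_1|-|t|-2\big|\le1$ contribute to it. They form a set of measure at most $4$. For each of them, one of the points $\pm te_\theta$ is within distance $4$ of $\zeta$, so $q(t)\le\gamma(\lambda\zeta)$. Therefore $|\hat\Psi_{p,\tau}(\zeta)|\le C\gamma(\lambda\zeta)/I$. We also have $\|\hat\Psi_{p,\tau}\|_1\le C$. Hence

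$$V=\lambda^2\int\frac{|\hat\Psi_{p,\tau}(\zeta)|^2}{\gamma(\lambda\zeta)}\,d\zeta\le\frac{C\lambda^2}I\le\frac C{\tau\lambda},$$

and (9) completes the proof. ∎

### 4.2 Estimation Rate

**Theorem 4.2** *If (18) holds for a fixed $a$, then $\mathcal M(\Omega)\le C\lambda^{-2}$.*

**Proof.** Condition (13) holds with $\mu=\lambda$. We construct the sets required in Theorem 3.2 by a Newton iteration on successively finer lattices.

Choose $\delta_0\le\min(1/2,1/(16C_2))$ with $2\pi/\delta_0\in\mathbb N$. Put $\delta_i=2^{-i}\delta_0$ and $\tau_i=\sqrt{\delta_0}/\delta_i$. Let $n$ be the first index with $\delta_n\le1/\lambda$. For $i<n$ we have $1\le\tau_i\le\lambda$, and the right side of (19), with $\delta=\delta_i$ and $\tau=\tau_i$, is at most $\delta_i/8$.

In an active cell, start from the half-plane with inner normal $\tilde\nu_Q$ whose boundary passes through $x^\circ$. Round its parameter to a point $p_0\in\delta_1\mathbb Z^2$. Given $p_i$, truncate both components of $X_{p_i,\tau_i}/\tilde b_Q$ to $[-\delta_i,\delta_i]$, add the result to $p_i$, and round to a nearest point $p_{i+1}\in\delta_{i+2}\mathbb Z^2$. Let $\tilde S_Q$ be the half-plane $H(p_n)$.

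Write $b=b_Q$, and work on the event that $\mathcal G$ occurs and $Q$ is active. By Lemma 3.1 we have $|s_*|\le2$, and we can fix $K$ so large that

$$|p_0-p_*|\le\delta_0,\qquad |b/\tilde b_Q-1|\le1/16.$$

Call $i<n$ *bad* if some $p\in\delta_{i+1}\mathbb Z^2$ with $|p-p_*|\le\delta_i$ satisfies

$$|X_{p,\tau_i}-b\langle\chi_{H(p_*)},\Psi_{p,\tau_i}\rangle|>b\delta_i/16.$$

At most $25$ points $p$ are involved, and they are deterministic. Thus (20) gives

$$\mathbb P(i\text{ is bad})\le C\min\big(1,(b^2\lambda\delta_i)^{-2}\big).$$

Suppose that $|p_i-p_*|\le\delta_i$ and $i$ is not bad. The linearization, the replacement of $b$ by $\tilde b_Q$, the statistical error and the rounding each contribute at most $\delta_i/8$ to $|p_{i+1}-p_*|$. The truncation does not increase the error, because $p_*-p_i\in[-\delta_i,\delta_i]^2$. Hence $|p_{i+1}-p_*|\le\delta_{i+1}$.

If no index is bad, then $|p_n-p_*|\le1/\lambda$. If $i$ is the first bad index, then $|p_n-p_*|\le4\delta_i$, since step $j$ has length at most $9\delta_j/8$. As the $\delta_i$ form a geometric sequence,

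$$\mathbb E\big[b^2|p_n-p_*|\,\mathbf 1_{\{\mathcal G,\ Q\text{ active}\}}\big]\le\frac1\lambda+\frac C\lambda\sum_{i<n}\min\big(b^2\lambda\delta_i,(b^2\lambda\delta_i)^{-1}\big)\le\frac C\lambda.$$

By (7), $|(\tilde S_Q\triangle S_Q)\cap Q|\le C\lambda^{-2}(|p_n-p_*|+1/\lambda)$. This proves (17). ∎

We can now establish the main theorem.

**Theorem 4.3** *Let $\Omega$ be an aperture of area $N$, observed with $L$ looks.*

*(i) We always have $\mathcal M(\Omega)\ge c\lambda_\Omega^{-2}\ge c'L^{-2/5}N^{-3/5}$.*

*(ii) Fix $a\in(0,1]$. If $\Omega$ is a union of discs of radius at least $a\lambda_\Omega$, then $\mathcal M(\Omega)\asymp\lambda_\Omega^{-2}$.*

**Proof.** The first inequality of (i) is proved in the Appendix. For the second, note that $\gamma\le LN$ and $\int\gamma=LN^2$. Splitting the integral at $|\xi|=\sqrt N$, we get

$$\int_0^\pi J_\theta(\infty)\,d\theta=\int\frac{\gamma(\xi)}{|\xi|}\,d\xi\le(2\pi+1)LN^{3/2}.$$

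Therefore

$$\lambda_\Omega^5\le3LN^{3/2}. \tag{21}$$

For (ii), let $\lambda=\lambda_\Omega$. We may assume that $\lambda>1$, so that $J_\theta(\lambda^2)\ge\lambda^5$ for all $\theta$. The set $\Omega$ is a union of discs of radius $r=a\lambda$. Choose a maximal disjoint family of discs $D(\xi_i,r)\subset\Omega$. Then the discs $D(\xi_i,3r)$ cover $\Omega$.

Define $\gamma^-$ with the radius $r/2$. Two discs of radius $r$ whose centers are within distance $r$ overlap in an area of at least $r^2$. Hence

$$\gamma(\xi)\le9\pi Lr^2\,\#\{(i,j):|\xi_i-\xi_j-\xi|\le6r\},$$

$$\gamma^-(\xi)\ge Lr^2\,\#\{(i,j):|\xi_i-\xi_j-\xi|\le r/2\}.$$

The pairs with $i=j$ show that $\gamma^-\ge LN/(9\pi)$ on $D(0,r/2)$. By (21), this gives the first condition in (18). It also gives

$$\int_{-T}^T\gamma^-(te_\theta)\,dt\ge cJ_\theta(T) \tag{22}$$

for $T\le r/2$.

For $T>r/2$, let $n(u,v)$ count the pairs for which the components of $\xi_i-\xi_j$ along $e_\theta$ and $e_{\theta+\pi/2}$ have moduli at most $u$ and $v$. Lemma 2.4 yields

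$$J_\theta(T)\le CLr^3\,n(T+6r,6r)\le CLr^3\,n(T,r/4)\le C\int_{-T}^T\gamma^-(te_\theta)\,dt.$$

So (22) holds for all $T$. Finally, (12) gives $J_\theta(T)\ge T\lambda^3/5$ for $T\le\lambda^2$. Thus (18) holds with a smaller fixed constant in place of $a$, and Theorem 4.2 applies. ∎

## 5 Radar Apertures

By (5) and Theorem 4.3(i), every direction $\theta$ gives the lower bound

$$\mathcal M(\Omega)\ge c\,\Big(1+L\int|R\chi_\Omega(\theta,s)|^2ds\Big)^{-2/5}. \tag{23}$$

### 5.1 Convex Apertures

**Lemma 5.1** *Fix $a\in(0,1]$. Let $w\ge1$ and $\gamma_0\ge aw^2$, and suppose that $\gamma\ge a\gamma_0$ on $D(0,aw)$. Then $\mathcal M(\Omega)\le C\big((\gamma_0w)^{-2/5}+w^{-2}\big)$.*

**Proof.** Take $\lambda=\min((\gamma_0w)^{1/5},w)$. Since $\lambda^5\le\gamma_0w\le C\gamma_0^{3/2}$, we have $\gamma_0\ge c\lambda^{10/3}$. Define $\gamma^-$ with the radius $a\lambda/2$, so that $\gamma^-\ge a\gamma_0$ on $D(0,aw/2)$. For $T\le\lambda^2$, the integral in (18) is at least

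$$c\gamma_0\min(T,w)\ge cT\min(\gamma_0,\gamma_0w\lambda^{-2})\ge cT\lambda^3.$$

Now apply Theorem 4.2. ∎

**Theorem 5.2** *Fix $p$. Let $\Omega$ be convex, with area $N$ and minimal width $w\ge1$, and suppose that $LN\le w^p$. Then*

$$\mathcal M(\Omega)\asymp(LNw)^{-2/5}+w^{-2}.$$

*The assumption $LN\le w^p$ is used only for the lower bound $cw^{-2}$.*

**Proof.** By John's ellipse theorem, $\Omega$ contains a disc of radius $w/4$. Translation does not change $\gamma$, so we may center this disc at the origin. By convexity, $\frac12\Omega+D(0,w/8)\subset\Omega$. Hence $\gamma\ge LN/4$ on $D(0,w/8)$, and Lemma 5.1 with $\gamma_0=LN$ gives the upper bound.

In the direction of minimal width, all chords have length at most $w$. The corresponding integral in (23) is at most $Nw$, which gives the first term of the lower bound. The second is proved in the Appendix. ∎

For one look through a disc or a square, the rate is $N^{-3/5}$. A function with spectrum in $\Omega-\Omega$ stays at a squared $L^2$ distance of order at least $N^{-1/2}$ from a fixed image with an edge. So the optimal rate cannot be reached by thresholding those shearlet coefficients that Lemma 2.3 makes available.

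Theorem 4.3(i) also quantifies the cost of trading resolution for looks. With $L$ independent looks through any aperture of area $N/L\ge1$, the risk is at least $cL^{1/5}N^{-3/5}$.

### 5.2 Band-Pass Radon Data

From now on, $L=1$, $\Omega=\Omega(k,B,\alpha)$ and $n=kB^2$. The next lemma explains the connection with the additive Radon problem, whose normal operator $R^*R$ has a symbol proportional to $1/|\xi|$.

**Lemma 5.3** *Fix $\alpha\in(0,\pi/2]$. There is $c>0$ such that*

$$\gamma(\xi)\ge\frac{cn}{B+|\xi|}$$

*in each of two cases: if $|\xi|\le cB$; or if $|\xi|\le c\sqrt{kB}$ and $\xi\perp e_\theta$ for some $|\theta|\le\alpha$.*

**Proof.** The sector $\{k+B/4\le r\le k+3B/4,\ |\theta|\le\alpha/2\}$ has area at least $ckB$, and its $cB$-neighborhood lies in $\Omega$. This settles the first case.

In the second case, put $t=|\xi|$ and $\alpha'=\min(\alpha,\pi/4)$. Choose orthonormal coordinates in which $e_\theta=(0,1)$ and $\Omega$ contains the part of the ring $k\le|\zeta|\le k+B$ that has $\zeta_1\ge0$ and lies within the angle $\alpha'$ of $e_\theta$. Since $\gamma$ is even, we may take $\xi=(t,0)$. Consider the points with

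$$0\le\zeta_1\le\frac{c_0kB}{B+t},\qquad \zeta_2>0,\qquad k\le|\zeta|\le k+\frac B2.$$

If $t\le c_0\sqrt{kB}$, they satisfy $0\le|\zeta+\xi|^2-|\zeta|^2\le3c_0kB$ and $\zeta_1+t\le2c_0k$. For small $c_0$, both $\zeta$ and $\zeta+\xi$ therefore lie in $\Omega$. These points fill an area of at least $c_0kB^2/(2(B+t))$. ∎

**Theorem 5.4** *Let $L=1$, $1\le B\le k$ and $\Omega=\Omega(k,B,\alpha)$.*

*(i) If $\pi/2\le\alpha\le\pi$, then $\mathcal M(\Omega)\asymp\big(kB^2\log(2k/B)\big)^{-2/5}$.*

*(ii) Fix $\alpha\in(0,\pi/2)$ and $p\geq1$. If $k\le B^p$, then $\mathcal M(\Omega)\asymp(kB^2)^{-2/5}+B^{-3}$. The assumption $k\le B^p$ is used only for the lower bound $cB^{-3}$.*

**Proof.** (i) Put $\mathcal L=\log(2k/B)$. A line at distance $s\le k+B$ from the origin meets the full ring in a set of length

$$2\Big(\sqrt{(k+B)^2-s^2}-\sqrt{(k^2-s^2)_+}\Big)\le CB\Big(\frac k{B+|k-s|}\Big)^{1/2}.$$

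The integral in (23) is therefore at most $Cn\mathcal L$, which proves the lower bound.

For the upper bound it suffices to take $\alpha=\pi/2$, so that Lemma 5.3 applies in every direction. Let $\lambda=(n\mathcal L)^{1/5}$. Then $ck^{1/5}\le\lambda\le C(kB)^{3/10}$. For a small fixed $a$,

$$\gamma^-(te_\theta)\ge\frac{cn}{B+\lambda+|t|}\qquad\text{for }|t|\le T_0=c\sqrt{kB}.$$

In particular, $\gamma^-(0)\ge c\min(kB,\lambda^4/\mathcal L)\ge c\lambda^{10/3}$.

This minorant, extended by zero, decreases in $|t|$. It is therefore enough to check that it satisfies the second condition of (18) at $T=\lambda^2$. The four ratios $\lambda^2/B$, $\lambda^2/\lambda$, $T_0/B$ and $T_0/\lambda$ are all at least $c(k/B)^{1/5}$. Hence the integral is at least

$$cn\log\Big(1+\frac{\min(\lambda^2,T_0)}{B+\lambda}\Big)\ge cn\mathcal L=c\lambda^5.$$

Theorem 4.2 completes the proof of (i).

(ii) The chords of $\Omega$ parallel to $e_0$ have length at most $B/\cos\alpha$, so (23) gives $\mathcal M\ge cn^{-2/5}$. If $B\ge n^{1/5}$, Lemmas 5.3 and 5.1, with $w=B$ and $\gamma_0=kB$, give $\mathcal M\le Cn^{-2/5}$. The upper bound for $B<n^{1/5}$ and the lower bound $cB^{-3}$ are proved in the Appendix. ∎

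In case (ii), Lemma 5.3 and the chord bound give $\lambda_\Omega\asymp n^{1/5}$. The term $B^{-3}$ thus shows that some thickness assumption is needed in Theorem 4.3(ii). Also, enlarging an aperture cannot increase the risk. Comparing with $B=k^{1/p}$, we see that for bounded $B$ and fixed $\alpha<\pi/2$ the risk decays more slowly than every negative power of $k$, whereas at $\alpha=\pi/2$ it is of order $(k\log k)^{-2/5}$. The constants in (ii) are not uniform as $\alpha\to\pi/2$, and we make no claim of uniformity as $\sigma\to0$.

## 6 Appendix. Proofs from Sections 4 and 5

For the lower bounds we use the following form of Assouad's lemma [20, Theorem 2.12]. Suppose that $u_1,\dots,u_m$ are orthogonal, with $\|u_j\|_2^2\ge\delta$, and that all the functions $f+\sum_j\iota_ju_j$, $\iota\in\{0,1\}^m$, belong to $\mathcal E(A)$. If changing one coordinate of $\iota$ always gives a divergence at most $C$, then $\mathcal M\ge cm\delta$, where $c>0$ depends only on $C$. The case $m=1$ is included.

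In these constructions we move the origin to the center of the unit square. Fix a radial function $F\ge0$ supported in $D(0,1/2)$, with $\|F\|_{C^2}\le1/2$, which equals a constant $c_*>0$ on $D(0,1/3)$. Fix a smooth set $S^*\subset D(0,1/3)$ that coincides with $\{x_1<0\}$ in $D(0,1/8)$. Put $f^*=F+F\chi_{S^*}$. The axes may be rotated at will.

Let $\eta$ be smooth and supported in $[-1/32,1/32]$, with $0\le\eta\le1/4$ and $\eta=1/4$ on $[-1/64,1/64]$. A *bump of base $\ell$* is a translate along the $x_2$-axis of

$$\{0\le x_1<c\ell^2\eta(x_2/\ell),\ |x_2|<\ell/2\},$$

where $c$ is small and absolute. Its area is $\asymp\ell^3$. Adding to $S^*$ any bumps with disjoint bases in $[-1/16,1/16]$ is a small $C^2$ perturbation of the boundary. The resulting images belong to $\mathcal E(A_0)$ for an absolute constant $A_0$.

**Proof.** (Theorem 4.3(i)) Let $\lambda=2\lambda_\Omega$. By (4), there is $\theta$ with $J_\theta(\lambda^2)<\lambda^5$. Take the $x_1$-axis along $e_\theta$. Place $m=\lceil\lambda\rceil$ disjoint bumps $E_j$ of base $1/(8m)$ on the flat edge, and put $u_j=c_*\chi_{E_j}$. Then $\|u_j\|_2^2\asymp\lambda^{-3}$, and $E_j\subset[0,\lambda^{-2}]\times I_j$ for an interval $I_j$ of length at most $1/\lambda$.

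By (10), the divergence between neighboring images is at most

$$C\int|\hat\chi_{E_j}|^2\gamma=CL\iint_{E_j\times E_j}|\hat\chi_\Omega(x-x')|^2\,dx\,dx'.$$

The integrand is nonnegative. We may therefore enlarge the domain of $x$ to $[0,\lambda^{-2}]\times I_j$, and that of $x'$ to $[0,\lambda^{-2}]\times\mathbb R$. By the Fourier slice theorem and (12), the result is at most

$$\frac C\lambda\int\gamma(te_\theta)\min(\lambda^{-4},t^{-2})\,dt\le\frac C{\lambda^5}\sum_{i\ge0}4^{-i}J_\theta(2^i\lambda^2)\le\frac{CJ_\theta(\lambda^2)}{\lambda^5}\le C.$$

Assouad's lemma gives $\mathcal M\ge cm\lambda^{-3}\ge c\lambda^{-2}$. ∎

**Proof.** (Theorem 5.2, the lower bound $cw^{-2}$) Choose the axes so that $\gamma$ is supported in $|\xi_2|\le w$, and put $\mu=64w$. Form $f^+$ and $f^-$ from $f^*$ by adding bumps of base $1/(4\mu)$ centered at

$$x_2=\frac{j\pm(-1)^j\eta(j/\mu)}\mu,\qquad |j|\le\mu/32.$$

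Bumps with different indices are disjoint. The two bumps with index $j$ are also disjoint when $\eta(j/\mu)=1/4$. Hence $\|f^+-f^-\|_2^2\ge c\mu^{-2}$.

Let $E$ be the bump centered at zero, and put $v(x)=\sin(2\pi\xi_2\eta(x)/\mu)$. For $|\xi_2|\le w$, these functions form a bounded family in $C_c^\infty$. Poisson summation gives, for every $q$,

$$|\hat f^+(\xi)-\hat f^-(\xi)|=2c_*|\hat\chi_E(\xi)|\,\Big|\sum_j(-1)^je^{-2\pi i\xi_2j/\mu}v(j/\mu)\Big|\le C\mu\sum_{m\in\mathbb Z}\big|\hat v\big(\xi_2+(m+\tfrac12)\mu\big)\big|\le C_q\mu^{-q}.$$

The divergence is at most $C_qLN^2\mu^{-2q}$, which is bounded if $q\ge p$. ∎

**Proof.** (Theorem 5.4(ii), the lower bound $cB^{-3}$) Take the $x_1$-axis along $e_0$. Every point of $\Omega$ is within distance $B$ of the arc $\{ke_\theta:|\theta|\le\alpha\}$, whose chords satisfy $|\xi_1|\le|\xi_2|\tan\alpha$. Thus $|\xi_1|\le C(B+|\xi_2|)$ on the support of $\gamma$. Let $\mu$ be a sufficiently large fixed multiple of $B$. Then $|\xi_2|\ge c|\xi|$ at all points of this support with $|\xi|\ge\mu/2$.

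Put $\delta=c_0\mu^{-3}$ and $E=\{0\le x_1<\delta\eta(x_2)\}$. Let $\zeta$ be a smooth cutoff supported in $D(0,1/3)$ and equal to one on $D(0,1/4)$. Consider

$$u=c_*\big(\chi_E-\zeta\cdot(\varphi_\mu*\chi_E)\big).$$

This perturbation moves the edge and compensates for the move in the smooth part of the image. Since $E$ lies in a strip of width $\delta$, we have $\|\partial^m(\varphi_\mu*\chi_E)\|_\infty\le C\mu^{|m|+1}\delta$. For small $c_0$, it follows that $f^*+u\in\mathcal E(A)$ and $\|u\|_2^2\ge c\delta$.

The rapid decay of $\varphi$ gives

$$\hat u(\xi)=c_*(1-\hat\varphi(\xi/\mu))\hat\chi_E(\xi)+O(\mu^{-q}).$$

The first term vanishes for $|\xi|\le\mu/2$. On the rest of the support of $\gamma$, we write

$$\hat\chi_E(\xi)=\delta\int_0^1\!\!\int\eta(x_2)\,e^{-2\pi i(\xi_2x_2+s\delta\xi_1\eta(x_2))}\,dx_2\,ds.$$

The derivative of the phase in $x_2$ has modulus at least $c|\xi|$, and the higher derivatives are $O(|\xi|)$. Repeated integration by parts gives $|\hat\chi_E(\xi)|\le C_q|\xi|^{-q}$.

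Thus $|\hat u|\le C_q\mu^{-q}$ on the support of $\gamma$, and the divergence is at most $C_q(kB)^2\mu^{-2q}$. This is bounded if $q\ge p+1$. Hence $\mathcal M\ge c\delta\ge cB^{-3}$. ∎

**Proof.** (Theorem 5.4(ii), the upper bound for $B<n^{1/5}$) We may assume that $B$ is large. Let $\mu\le B$ be a power of two with $\mu\asymp B$, small enough that the first case of Lemma 5.3 covers $D(0,2\mu)$. Put

$$\lambda=\min(n^{1/5},\mu^{3/2}).$$

On $D(0,\mu)$ we have $\gamma\ge cn/\mu\ge c\lambda^4$, so (13) holds. It remains to verify (17). We shall locate the edge along lines that cross it transversally, using a separate probe for each frequency band along the edge.

(I) *Coordinates.* Let $Q$ be active. Write $r=1/\mu$, $b=b_Q$ and $\tilde b=\tilde b_Q$, and move the origin to $x_Q$. One of the four vectors $\pm e_{\alpha/2},\pm e_{-\alpha/2}$ has inner product at least $\sin(\alpha/2)$ with $\tilde\nu_Q$. Take it as the direction of the $x_1$-axis. The line through $x^\circ$ normal to $\tilde\nu_Q$ is then a graph $x_1=l(x_2)$, with $|l'|\le\cot(\alpha/2)$.

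Suppose that $\mathcal G$ occurs, and put $\epsilon=\beta/b$. For large $K$, Lemma 3.1 gives $r\le\epsilon\le1$ and $\tilde b\asymp b$, and shows that the first component of $\nu_Q$ is at least $\frac12\sin(\alpha/2)$. Hence, in a disc of fixed radius, $S_Q$ agrees up to its boundary with $\{x_1>g(x_2)\}$, where $g\in C^2(\mathbb R)$ and $|g'|,|g''|\le C$. For each admissible choice of axes, $g$ is deterministic. By (16),

$$|(g-l)(t)|\le Cr\epsilon,\qquad |(g-l)'(t)|\le C\epsilon,\qquad |t|\le r. \tag{24}$$

Write $f=h_0+h_1\chi_{S_Q}$, where $h_0,h_1$ are bounded in $C^2$ and $h_1(0)=b$.

(II) *The estimator.* Fix an even Schwartz function $\kappa$, with spectrum in a small interval $[-c_1,c_1]$, such that

$$\kappa(0)=1,\qquad \int_0^\infty\kappa(z)\,dz=\int_0^\infty z\kappa(z)\,dz=0.$$

A linear combination of three dilates of $\psi$ has these properties, because the conditions form a Vandermonde system.

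Put $\omega_\rho(t)=\rho\,\omega(\rho t)$. Let $v_\mu=\omega_\mu$, and let $v_\rho=\omega_\rho-\omega_{\rho/2}$ for dyadic $\rho>\mu$. Let $\bar\rho$ be the smallest power of two that is at least $\max(\mu,\tilde b\lambda)$. For $|t|\le r$, define

$$\phi_{\rho,t}(x)=\kappa\big(\rho(x_1-l(x_2))\big)\,v_\rho(t-x_2),\qquad \tilde g(t)=l(t)-\frac1{\tilde b}\sum_{\mu\le\rho\le\bar\rho}X(\phi_{\rho,t}),$$

where the sum is over powers of two. Set $\tilde S_Q=\{x\in Q:x_1>\tilde g(x_2)\}$.

Since $\lambda^{-2}=\beta^2r$, $r\le\beta$ and $b\le1$, we have

$$(\bar\rho r)^2\le C\max(1,b^2r/\beta^2)\le C/\epsilon. \tag{25}$$

(III) *Stochastic error.* The spectrum of $\phi_{\rho,t}$ lies in

$$\{|\xi_1|\le c_1\rho,\ \ \xi_2+l'\xi_1\in\operatorname{supp}\hat v_\rho\}.$$

For small $c_1$, this set is contained in $D(0,2\rho)$. If $\rho>\mu$, it is also contained in the cone $|\xi_1|\le|\xi_2|\tan(\alpha/2)$, each vector of which is orthogonal to some $e_\theta$ with $|\theta|\le\alpha$. Moreover, $\rho\le2\lambda\le2(kB)^{3/10}$, which is small compared with $\sqrt{kB}$. Lemma 5.3 therefore gives $\gamma\ge cn/\rho$ on the spectrum. As $\|\phi_{\rho,t}\|_2\le C$, we obtain $V(\phi_{\rho,t})\le C\rho/n$.

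Apart from the choice of axes, $\phi_{\rho,t}$ depends on the data only through the pair $(\rho(l-g)(t),\,l')$. By (24) and (25), this pair lies in a fixed rectangle when $\rho\le\bar\rho$. The derivatives of $\phi_{\rho,t}$ in these two parameters obey the same spectral and $L^2$ bounds. Applying (11) for each admissible choice of axes and each $\rho\le2\lambda$, we get

$$\mathbb E\Big[\sum_{\rho\le\bar\rho}|X(\phi_{\rho,t})-\langle f,\phi_{\rho,t}\rangle|\,\mathbf 1_{\{\mathcal G,\ Q\text{ active}\}}\Big]\le C\sum_{\rho\le2\lambda}\sqrt{\rho/n}\le C\lambda^{-2}. \tag{26}$$

(IV) *Bias.* By rapid decay, replacing $S_Q$ by $\{x_1>g(x_2)\}$ in the whole plane changes $\langle f,\phi_{\rho,t}\rangle$ by $O(\rho^{-3})$. We make this replacement and put

$$m(x_2)=\int_{l(x_2)}^{g(x_2)}h_1(x_1,x_2)\,dx_1.$$

Let $x_2=t+u/\rho$. By (24), $|(g-l)(x_2)|\le Cr\epsilon(1+|u|)^2$. Between the two graphs, $|h_1|\le Cb(1+|u|)$.

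The moment conditions on $\kappa$ show that the integral in $x_1$ of $h_0+h_1\chi_{\{x_1>l(x_2)\}}$ against $\kappa(\rho(x_1-l(x_2)))$ is $O(\rho^{-3})$. Since $\kappa(z)=1+O(z^2)$, it follows that

$$\int f(x)\,\kappa\big(\rho(x_1-l(x_2))\big)\,dx_1=-m(x_2)+O\big(\rho^{-3}+b\rho^2r^3\epsilon^3(1+|u|)^7\big).$$

We integrate against $v_\rho(t-x_2)$ and sum over $\rho$. The main terms telescope, and we obtain

$$\sum_{\mu\le\rho\le\bar\rho}\langle f,\phi_{\rho,t}\rangle=-(\omega_{\bar\rho}*m)(t)+O(r^3+b\bar\rho^2r^3\epsilon^3).$$

Differentiating $m$ twice gives

$$|m''(x_2)|\le C\big(|h_1(g(x_2),x_2)|+|(g-l)'(x_2)|+|(g-l)(x_2)|\big)\le C(b+\epsilon+|x_2-t|).$$

Since $\omega$ is even and has integral one, $(\omega_{\bar\rho}*m)(t)=m(t)+O((b+\epsilon)\bar\rho^{-2})$. By (16) and (24), we also have $m(t)=\tilde b(g-l)(t)+O(\beta r\epsilon)$.

Therefore $b^2|\tilde g(t)-g(t)|$ is bounded by a constant times the sum in (26), plus

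$$C\big(r^3+b^2\bar\rho^2r^3\epsilon^3+b^2\bar\rho^{-2}+\beta\bar\rho^{-2}+\beta^2r\big).$$

Each of these five terms is $O(\beta^2r)=O(\lambda^{-2})$. For the first and the fourth, use $r\le\beta$ and $\bar\rho\ge1/r$. The second equals $\beta^2r(\bar\rho r)^2\epsilon$, so (25) applies. For the third, use $\bar\rho\ge cb\lambda$.

Taking expectations and integrating over $|t|\le r$ proves (17). By Theorem 3.2,

$$\mathcal M(\Omega)\le C\lambda^{-2}\le C\big((kB^2)^{-2/5}+B^{-3}\big).\qquad ∎$$
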